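# Sharp convergence rates of inexact FISTA with memoryless stochastic subgradient solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study FISTA when every proximal step is computed from unbiased stochastic subgradients with bounded $p$-th moment, $1<p\le2$. For expected subproblem errors $\mathcal O(k^{-\alpha})$, Sun, Barrio, Jiang and Cheng obtained the accelerated rate if $\alpha>4$ and convergence if $\alpha>2$. We ask how far an actual inner solver can lower these thresholds. We consider all memoryless solvers, meaning translation-invariant procedures run afresh at each step. For polynomial sample budgets and tolerances we determine the best worst-case rate, up to a squared logarithm in one critical case. If $p<2$, no such solver with the optimal subproblem accuracy lowers either threshold, yet a less accurate solver does better with the same samples. If $p=2$, averaged stochastic subgradient descent lowers the thresholds to $3$ and $1$, which is optimal. For $p<2$, the threshold $4$ is also sharp for the catalyst iteration with memoryless solvers of optimal accuracy.

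## 1 Introduction

Linear inverse problems often involve too many measurements to process at once, some of them badly corrupted. A robust data term is $g(x)=\frac1m\sum_{i=1}^m|\langle\phi_i,x\rangle-o_i|$, where $\phi_i$ are the measurement vectors and $o_i$ the observations. Adding a smooth term leads to the convex model

$$\min_x\{F(x)=f(x)+g(x)\}.\tag{1.1}$$

After $n$ exact steps, FISTA [4] solves (1.1) with error $\mathcal O(n^{-2})$. For the function $g$ above, however, the proximal step has no closed form. It can be approximated by sampling measurements, and the sampled subgradients may be heavy-tailed.

Sun, Barrio, Jiang and Cheng [18] analyzed FISTA when the $k$-th subproblem is solved with expected error $\mathcal O(k^{-\alpha})$. They obtained the rates $\mathcal O(n^{-2})$ for $\alpha>4$ and $\mathcal O(n^{1-\alpha/2})$ for $2<\alpha<4$. They also related $\alpha$ to the inner work: a solver with error $\mathcal O(j^{-\gamma})$ after $j$ steps, run for $j_k\approx k^a$ steps, gives $\alpha=\gamma a$. This leaves open whether a well-designed solver really needs $\alpha>4$.

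We answer this question for memoryless solvers (Definition 1), which model the "independent noise" of [18]. The subgradients have bounded $p$-th moment, and the best inner exponent is then $\gamma=2-2/p$. There are three contributions.

–1– For $p<2$, every memoryless solver with $j_k=\lceil k^a\rceil$ and the optimal accuracy $\alpha=\gamma a$ has worst-case error $\Omega(n^{2-\alpha})$. Thus the thresholds $4$ and $2$ cannot be lowered. A less accurate solver with the same budget attains $\mathcal O(n^{-2})$ as soon as $\gamma a>4-\gamma$. Theorem 4 gives the whole trade-off.

–2– For $p=2$, averaged stochastic subgradient descent lowers the thresholds to $3$ and $1$. Some memoryless solver attains $\mathcal O(n^{-2})$ if and only if $\sum_k k^2/j_k<\infty$.

–3– For $p<2$, the obstruction at $\alpha=4$ persists when $f\equiv0$, which is the catalyst iteration [12].

Section 2 describes the algorithm and the earlier work. Section 3 proves the upper and lower bounds, and Section 4 treats the catalyst. Section 5 gives examples and Section 6 concludes.

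## 2 FISTA algorithm and preliminaries

For deterministic errors $\varepsilon_k$ in the subproblem values, Schmidt, Le Roux and Bach [17] proved the bound $\mathcal O\big(n^{-2}(1+\sum_{k\le n}k\sqrt{\varepsilon_k})^2\big)$. It has the same thresholds as [18], with the better rate $n^{2-\alpha}$ for $2<\alpha<4$. Under the stronger $\varepsilon$-subdifferential criterion, $\sum k^2\varepsilon_k<\infty$ suffices [2, 19]; see also [16]. Lower bounds on error accumulation appear in [7, 13]. There an adversary selects the errors, whereas here the solver is designed to help FISTA.

Other works change the method. Gradient sliding [11, 20] attains the optimal numbers of gradients and finite-variance subgradients by using two different points from each inner loop. Stochastic catalyst schemes are studied in [9], and [1, 5] remove the bias of the proximal step by multilevel Monte Carlo. Our lower bounds cover multilevel estimators too, provided they are memoryless.

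### 2.1 The algorithm and its inner solvers

We work in a separable real Hilbert space $\mathcal H$. Fix $L,M,R>0$ and $p\in(1,2]$, and put

$$\gamma=2-2/p\in(0,1].$$

A *problem* consists of the following data:

- a convex function $f$ with $L$-Lipschitz gradient;
- a convex function $g:\mathcal H\to\mathbb R$ with an oracle which, queried at $x$, returns a fresh random vector $s$ such that $\mathbb Es\in\partial g(x)$ and $\mathbb E\|s\|^p\le M^p$;
- a point $x^1$ within distance $R$ of a minimizer $x^*$ of $F$.

In particular, $g$ is $M$-Lipschitz. We use the standard subproblem and initialization of [4].

> **Inexact FISTA with constant stepsize**
>
> **Input:** $x^1$ and $r\ge L$. Set $y^1=x^1$ and $t_1=1$.
>
> **Step $k$** ($k\ge1$):
> $$\begin{aligned}w^k&=y^k-\tfrac1r\nabla f(y^k),\\ x^{k+1}&=w^k+d^k\approx\arg\min_z\big\{Q_k(z):=g(z)+\tfrac r2\|z-w^k\|^2\big\},\\ t_{k+1}&=\tfrac12\Big(1+\sqrt{1+4t_k^2}\Big),\\ y^{k+1}&=x^{k+1}+\tfrac{t_k-1}{t_{k+1}}(x^{k+1}-x^k).\end{aligned}\tag{2.1}$$

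**Definition 1.** At step $k$, a *memoryless solver* chooses displacements $u_1,u_2,\dots$ one after another and receives the oracle's answers at $w^k+u_i$. It then stops and returns $d^k$. Its choices are arbitrary measurable functions of the answers received during this step and of fresh internal randomness. They may also depend on $k,r,L,M,R,p$.

The solver has *budget* $(j_k)$, with integers $j_k\ge1$, if its expected number of queries at step $k$ is at most $j_k$. It has *accuracy* $(\varepsilon_k)$ if

$$\mathbb E\,Q_k(x^{k+1})-\min Q_k\le\varepsilon_k.\tag{2.2}$$

Both conditions must hold for every $g$, every oracle and every value of $w^k$.

Condition (2.2) is the stochastic rule of [18]. A memoryless solver is not told $w^k$, $\nabla f(y^k)$ or earlier samples, so warm starts are excluded. Its worst-case error is

$$\mathrm{Err}_n=\sup_{\text{problems}}\ \mathbb E\big[F(x^{n+1})-\min F\big].$$

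Dividing $F$ by $r$ replaces $(r,L,M,\varepsilon_k)$ by $(1,L/r,M/r,\varepsilon_k/r)$. **All proofs therefore take $r=1$.**

### 2.2 Preliminaries

Put $t_0=0$. We have $t_k^2-t_{k-1}^2=t_k$, so $\sum_{k\le n}t_k=t_n^2$, and also $(k+1)/2\le t_k\le k$. Define $v^1=x^1$ and $v^{k+1}=t_kx^{k+1}-(t_k-1)x^k$. Then (2.1) gives

$$y^k=\Big(1-\frac1{t_k}\Big)x^k+\frac{v^k}{t_k},\qquad v^{k+1}=v^k+t_k(x^{k+1}-y^k),\qquad x^{n+1}=\frac1{t_n^2}\sum_{i=1}^nt_iv^{i+1}.\tag{2.3}$$

**Lemma 1.** *Let $0\le\mu\le1/(2t_n^2)$. Suppose that $x^1=0$ and $x^{k+1}=(1-\mu)y^k+\xi_k$ in $\mathbb R$, with $y^k$ as in (2.1). Then $x^{n+1}=\sum_{k\le n}K_k\xi_k$, where the coefficients depend only on $n$ and $\mu$, and*

$$\frac{t_k}2\Big(1-\frac{t_{k-1}^2}{t_n^2}\Big)\le K_k\le t_k,\qquad\frac{t_n^2}4\le\sum_{k\le n}K_k\le t_n^2.$$

*Proof.* By linearity, take $\xi_k=1$ and all other $\xi_i=0$. Then $v^i=0$ for $i\le k$, $v^{k+1}=t_k$, and $v^{i+1}=v^i-\mu t_iy^i$ for $i>k$. Each $y^i$ is a convex combination of $v^1,\dots,v^i$. Induction therefore gives

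$$t_k\ge v^{i+1}\ge t_k(1-\mu t_n^2)\ge t_k/2\qquad(k\le i\le n).$$

The last identity in (2.3) yields the bounds on $K_k$. For their sum, use $\sum_kt_k(t_n^2-t_{k-1}^2)=\sum_{k\le i\le n}t_kt_i\ge t_n^4/2$. □

The next inequality is of the kind used in [6] to study bias and variance.

**Lemma 2.** *Suppose that two laws on $\mathbb R$ have variances $\sigma_1^2,\sigma_2^2$, means differing by $\Delta$, and Kullback–Leibler divergence at most $D\le1/2$. Then $\Delta^2\le4D(\sigma_1^2+\sigma_2^2)$.*

*Proof.* Let $P_1,P_2$ be densities with respect to a common measure, and let $m$ be the midpoint of the means. Recall that $\int(\sqrt{P_1}-\sqrt{P_2})^2\le D$. By the Cauchy–Schwarz inequality,

$$\Delta^2=\Big(\int(x-m)(P_1-P_2)\Big)^2\le2D\int(x-m)^2(P_1+P_2)=2D(\sigma_1^2+\sigma_2^2)+D\Delta^2.$$

Rearranging proves the claim. □

## 3 Convergence rates

### 3.1 Upper bounds

Let $Q(z)=g(z)+\frac r2\|z-w\|^2$. For an integer $j\ge1$ and a real $N\ge1$, we define a solver $\mathcal S(j,N)$. Start from $z_0=w$. For $i=1,\dots,j$, let $s_i$ be the oracle's answer at $z_{i-1}$, projected onto the ball of radius $MN^{1/p}$ about $0$, and set

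$$z_i=z_{i-1}-\frac{2}{r(i+1)}\big(s_i+r(z_{i-1}-w)\big).$$

Return $\bar z=\frac1W\sum_{i=1}^j(i+1)z_i$, where $W=j(j+3)/2$. This solver is memoryless. It combines the weighted averaging of [10] with clipping as in [15, 21].

Put

$$V=M^2N^{1-\gamma},\qquad b=MN^{-\gamma/2}.$$

Projecting $s$ onto the ball of radius $\lambda$ gives a vector $\hat s$ with $\|\hat s\|^2\le\lambda^{2-p}\|s\|^p$ and $\|\hat s-s\|\le\lambda^{1-p}\|s\|^p$. Hence, given the past, $s_i$ has second moment at most $V$, and its mean is within $b$ of a subgradient. For $p=2$ we also allow $N=\infty$, meaning no clipping, with $V=M^2$ and $b=0$.

**Lemma 3.** *For every fixed $u\in\mathcal H$,*

$$\mathbb E\,Q(\bar z)-\min Q\le\frac1r\Big(\frac{16V}j+3b^2\Big),\tag{3.1}$$

$$\mathbb E\Big[Q(\bar z)+\frac r2\|\bar z-u\|^2\Big]\le Q(u)+\frac1r\Big(\frac{48V}j+7b^2\Big)+b\,\mathbb E\|\bar z-u\|.\tag{3.2}$$

*Proof.* Take $w=0$. Let $\tilde z$ minimize $Q$, and write $Q^*=Q(\tilde z)$, $\eta_i=2/(i+1)$ and $\Lambda_i=i(i+1)/2$.

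For $i\ge1$, $z_i$ is a convex combination of $-s_1,\dots,-s_i$. Hence $\mathbb E\|s_i+z_{i-1}\|^2\le4V$. Expanding $\|z_i-u\|^2$ and using the strong convexity of $Q$, we obtain

$$\tfrac12\mathbb E\|z_i-u\|^2\le\tfrac{1-\eta_i}2\mathbb E\|z_{i-1}-u\|^2-\eta_i\mathbb E\big[Q(z_{i-1})-Q(u)-b\|z_{i-1}-u\|\big]+2\eta_i^2V.$$

Multiply by $\Lambda_i$, use $\Lambda_i(1-\eta_i)=\Lambda_{i-1}$ and $\Lambda_i\eta_i=i$, and sum:

$$\sum_{l=1}^il\,\mathbb E\big[Q(z_{l-1})-Q(u)-b\|z_{l-1}-u\|\big]+\frac{\Lambda_i}2\mathbb E\|z_i-u\|^2\le4Vi.\tag{3.3}$$

First take $u=\tilde z$ and $i=j+1$, running one extra step for the analysis only. Strong convexity gives $b\|z-\tilde z\|\le\frac12(Q(z)-Q^*)+b^2$. Dropping the term $l=1$ and applying Jensen's inequality, we get

$$W\big(\mathbb EQ(\bar z)-Q^*\big)\le8V(j+1)+2b^2\Lambda_{j+1}.$$

Since $(j+1)/W\le2/j$ and $\Lambda_{j+1}/W\le3/2$, this proves (3.1).

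For general $u$, we have $Q(z)-b\|z-u\|\ge Q^*-\frac12b^2-b\|\tilde z-u\|$ for all $z$. So (3.3) gives, for every $i\ge1$,

$$Q^*+\tfrac12\mathbb E\|z_i-u\|^2\le Q(u)+\frac{8V}{i+1}+\tfrac12b^2+b\|\tilde z-u\|.$$

The left side is convex in $z_i$. Averaging with the weights $(i+1)/W$ yields

$$Q^*+\tfrac12\mathbb E\|\bar z-u\|^2\le Q(u)+\frac{16V}j+\tfrac12b^2+b\|\tilde z-u\|.$$

Finally, $b\|\tilde z-u\|\le b\,\mathbb E\|\bar z-u\|+\frac12b^2+\mathbb EQ(\bar z)-Q^*$. Substituting this and using (3.1) twice proves (3.2). □

The analysis of gradient sliding [11] uses the average for the function value and the last iterate for the distance; see also the primal-dual view in [3]. In (3.2) the same point serves both purposes, so the outer scheme needs no change.

**Theorem 1.** *If step $k$ uses $\mathcal S(j_k,N_k)$, with corresponding constants $V_k$ and $b_k$, then*

$$\mathrm{Err}_n\le\frac1{t_n^2}\Bigg[rR^2+\frac{96}r\sum_{k=1}^n\frac{t_k^2V_k}{j_k}+\frac{16}r\Big(\sum_{k=1}^nt_kb_k\Big)^2\Bigg].$$

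*Proof.* The function $f(y^k)+\langle\nabla f(y^k),z-y^k\rangle+\frac12\|z-y^k\|^2+g(z)$ differs from $Q_k(z)$ by a constant. It lies between $F(z)$ and $F(z)+\frac12\|z-y^k\|^2$.

Apply (3.2) conditionally on the past, with $u=(1-1/t_k)x^k+x^*/t_k$. Writing $e_k=48V_k/j_k+7b_k^2$, we obtain

$$\mathbb E\big[F(x^{k+1})+\tfrac12\|x^{k+1}-u\|^2\big]\le\mathbb E\big[F(u)+\tfrac12\|y^k-u\|^2\big]+e_k+b_k\mathbb E\|x^{k+1}-u\|.$$

Here $t_k(y^k-u)=v^k-x^*$ and $t_k(x^{k+1}-u)=v^{k+1}-x^*$. Define

$$\mathcal E_k=\mathbb E\big[t_k^2(F(x^{k+1})-\min F)+\tfrac12\|v^{k+1}-x^*\|^2\big],$$

which is finite because all iterates are square integrable. Multiplying by $t_k^2$ and using the convexity of $F$ gives

$$\mathcal E_k\le\mathcal E_{k-1}+t_k^2e_k+t_kb_k\sqrt{2\mathcal E_k}.$$

Thus $S=\max_{k\le n}\mathcal E_k$ satisfies

$$S\le\tfrac12R^2+\sum_{k\le n} t_k^2e_k+\tfrac12S+\Big(\sum_{k\le n} t_kb_k\Big)^2.$$

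It remains to use $\sum t_k^2b_k^2\le(\sum t_kb_k)^2$. □

### 3.2 Lower bounds

We use the classical device of a rare large observation [8, 14]. Observations of probability far below $1/(j_1+\dots+j_n)$ are missed by every solver. The additional point is that, for $p<2$, an accurate solver must also largely ignore those of probability below about $1/j_k$. FISTA meets them many times over its run, and it amplifies the resulting bias.

The proofs take $\mathcal H=\mathbb R$. In higher dimension, let $f$ and $g$ depend on one coordinate only.

**Theorem 2.** *Let $2t_n^2\ge r/L$, and consider a memoryless solver with budget $(j_k)$. Then*

$$\mathrm{Err}_n\ge\frac{rR^2}{16t_n^2}.\tag{3.4}$$

*Suppose in addition that $N$ satisfies one of the following conditions:*

*(a) $N\ge2(j_1+\dots+j_n)$;*

*(b) $p<2$, the solver has accuracy $(\varepsilon_k)$, and for all $k\le n$,*

$$N\ge2j_k,\qquad N^{1-\gamma}\ge32\,rj_k\varepsilon_k/M^2.$$

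*Then there is a problem with $x^1=x^*$ on which*

$$\mathbb E\big[F(x^{n+1})-\min F\big]\ge\frac{M^2t_n^2}{1024\,rN^\gamma}.\tag{3.5}$$

*Proof.* Set $x^1=0$ and $\mu=1/(2t_n^2)\le L$. Let $K_k$ be as in Lemma 1, and put $K=\sum_kK_k$.

For (3.4), take $g=0$ with the zero oracle, and $f(x)=\frac\mu2(x-x^*)^2$ with $x^*=\pm R$. Then

$$x^{n+1}-x^*=-(1-\mu K)x^*+\sum_kK_kd^k.$$

The law of the last sum does not depend on $x^*$, and $\mu K\le1/2$. Averaging over the two signs gives an error of at least $\mu R^2/8$, which is (3.4).

For (3.5), put $q=1/N$ and $\vartheta=Mq^{\gamma/2}$. For $\varsigma=\pm1$, let $\theta=\varsigma\vartheta$ and

$$g(x)=\theta x,\qquad f(x)=\tfrac\mu2x^2-\theta x,\qquad F(x)=\tfrac\mu2x^2.$$

The oracle returns $\varsigma Mq^{-1/p}$ with probability $q$, and $0$ otherwise. Its mean is $\theta$ and its $p$-th absolute moment is $M^p$. By Lemma 1,

$$x^{n+1}=\sum_{k\le n}K_k(\theta+d^k).\tag{3.6}$$

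Let $E_k$ be the event that all answers at step $k$ are zero. The expected number of nonzero answers is $q$ times the expected number of queries, so $\mathbb P(E_k^c)\le qj_k$. On $E_k$ the solver sees nothing that depends on $\varsigma$. Hence the law of $d^k$ restricted to $E_k$ is the same for both signs. Different steps are independent.

*Case –1– (condition (a)).* The event $E=\bigcap_{k\le n}E_k$ has probability at least $1/2$. The law of $\sum_kK_kd^k$ restricted to $E$ does not depend on $\varsigma$. By (3.6), the average of $\mathbb E(x^{n+1})^2$ over the two signs is at least $\vartheta^2K^2/2$.

*Case –2– (condition (b)).* Here $Q_k(x^{k+1})-\min Q_k=\frac12(\theta+d^k)^2$. The Cauchy–Schwarz inequality, (2.2) and (b) give

$$\big|\mathbb E[(\theta+d^k)\mathbf 1_{E_k^c}]\big|\le\sqrt{2\varepsilon_k\,qj_k}\le\vartheta/4.$$

Moreover, $\mathbb P(E_k)\ge1/2$. Neither $\mathbb P(E_k)$ nor $\mathbb E[d^k\mathbf 1_{E_k}]$ depends on $\varsigma$. Writing $\mathbb E_\pm$ for the two expectations, we conclude that

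$$\mathbb E_+[\theta+d^k]-\mathbb E_-[\theta+d^k]\ge2\vartheta\,\mathbb P(E_k)-\vartheta/2\ge\vartheta/2.$$

Since $K_k\ge0$, (3.6) shows that $|\mathbb Ex^{n+1}|\ge\vartheta K/4$ for one of the signs.

In both cases, some sign gives $\mathbb E(x^{n+1})^2\ge\vartheta^2K^2/16\ge\vartheta^2t_n^4/256$. Multiplying by $\mu/2$ proves (3.5). □

Apply the argument of Case –1– to a single subproblem, with $q=1/(2j)$. It shows that every solver with budget $j$ has worst-case subproblem error at least $M^2/(8rj^\gamma)$. By (3.1), $\mathcal S(j,j)$ has error at most $19M^2/(rj^\gamma)$. This recovers the known optimal exponent [21]. We say that a solver has *optimal accuracy* if $\varepsilon_k=\mathcal O(M^2/(rj_k^\gamma))$.

For finite variance, we can treat arbitrary budgets exactly.

**Theorem 3.** *Let $p=2$. If a memoryless solver with budget $(j_k)$ has $\mathrm{Err}_n\to0$, then there is $k_0$ such that, for all large $n$,*

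$$\mathrm{Err}_n\ge\frac{M^2}{2^{13}\,rt_n^2}\sum_{k_0\le k\le n/3}\frac{t_k^2}{j_k}.\tag{3.7}$$

*Consequently, some memoryless solver with this budget has $\mathrm{Err}_n=\mathcal O(n^{-2})$ if and only if $\sum_kk^2/j_k<\infty$.*

*Proof.* For $|\theta|\le M/2$, let $g(x)=\theta x$, with independent Gaussian answers of mean $\theta$ and variance $M^2/4$. The outputs $d^k$ are independent, and their laws do not depend on $f$. Take $x^1=0$.

First choose $f(x)=\frac L2x^2-\theta x$. Then

$$\theta+d^k=x^{k+1}-(1-L)y^k,\qquad\mathbb E(x^{k+1})^2\le2\,\mathrm{Err}_k/L.$$

Since $|y^k|\le2|x^k|+|x^{k-1}|$, it follows that $\mathbb E_\theta(\theta+d^k)^2\to0$ uniformly in $\theta$. Choose $k_0$ so that this quantity is at most $M^2/16$ for $k\ge k_0$.

Fix $n$ and an integer $m$ with $m^2\ge4\max_{k\le n}j_k$. Put $\theta_i=-M/2+iM/m$ for $0\le i\le m$, and let $k_0\le k\le n$. By Wald's identity and the data processing inequality, the laws of $d^k$ at adjacent grid points have divergence at most $2j_k/m^2\le1/2$.

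Let $\Delta_i$ be the difference of the means of $d^k$ at $\theta_i$ and $\theta_{i-1}$. The choice of $k_0$ gives $|\sum_i\Delta_i|\ge M/2$. By Lemma 2,

$$\frac{M^2}{4m}\le\sum_{i=1}^m\Delta_i^2\le\frac{16j_k}{m^2}\sum_{i=0}^m\operatorname{Var}_{\theta_i}(d^k).$$

Thus the grid average of $\operatorname{Var}_{\theta_i}(d^k)$ is at least $M^2/(128j_k)$.

Now choose $f(x)=\frac\mu2x^2-\theta x$ with $\mu=1/(2t_n^2)$, which is admissible for large $n$. Identity (3.6) holds again, and Lemma 1 gives $K_k\ge t_k/4$ for $k\le n/3$. By independence,

$$\mathbb E_\theta F(x^{n+1})\ge\frac1{64t_n^2}\sum_{k_0\le k\le n/3}t_k^2\operatorname{Var}_\theta(d^k).$$

Averaging over the grid proves (3.7), and hence the necessity of the series condition. Sufficiency is Theorem 1 with $N_k=\infty$. □

### 3.3 Polynomial budgets and tolerances

We can now state the main result.

**Theorem 4.** *Let $a>0$, $\alpha\le\gamma a$ and $A\ge19$. Put $j_k=\lceil k^a\rceil$, $\varepsilon_k=AM^2k^{-\alpha}/r$, and*

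$$\rho=\begin{cases}\min\Big\{\gamma(a+1),\ \dfrac{\gamma(a-\alpha)}{1-\gamma}\Big\},&p<2,\\[2mm] a+1,&p=2.\end{cases}$$

*Every memoryless solver with budget $(j_k)$ and accuracy $(\varepsilon_k)$ satisfies*

$$\mathrm{Err}_n=\Omega\big(n^{-2}+n^{2-\rho}\big).$$

*Some such solver satisfies*

$$\mathrm{Err}_n=\begin{cases}\mathcal O(n^{-2}),&\rho>4,\\ \mathcal O(n^{-2}\ln^2n),&\rho=4,\\ \mathcal O(n^{2-\rho}),&\rho<4.\end{cases}$$

*Proof.* Put $\kappa=\rho/\gamma$. Since $\alpha\le\gamma a$, we have $a\le\kappa\le a+1$.

For the lower bound, take $N=Cn^\kappa$ with a large constant $C$. If $\kappa=a+1$, condition (a) of Theorem 2 holds. Otherwise $p<2$ and $\kappa(1-\gamma)=a-\alpha$, so condition (b) holds. Now combine (3.4) and (3.5).

For the upper bound we distinguish two cases.

*Case –1– ($p=2$).* Use $\mathcal S(j_k,\infty)$. It has the required accuracy by (3.1), and Theorem 1 gives $\mathrm{Err}_n=\mathcal O\big(n^{-2}\sum_{k\le n}k^{3-\rho}\big)$.

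*Case –2– ($p<2$).* Use $\mathcal S(j_k,k^\kappa)$. Then $V_k/j_k\le M^2k^{\kappa-a-\rho}$ and $b_k^2=M^2k^{-\rho}$, where

$$-\rho\le\kappa-a-\rho\le\min\{-\alpha,\,1-\rho\}.$$

So (3.1) gives the required accuracy, and Theorem 1 gives

$$\mathrm{Err}_n=\mathcal O\bigg(n^{-2}\sum_{k\le n}k^{3-\rho}+n^{-2}\Big(\sum_{k\le n}k^{1-\rho/2}\Big)^2\bigg).$$

Evaluating the sums completes both cases. □

At optimal accuracy, $\alpha=\gamma a$, we have $\rho=\alpha$ for every $p<2$, but $\rho=\alpha+1$ for $p=2$. The thresholds therefore jump from $(2,4)$ to $(1,3)$ at finite variance. For $p<2$, relaxing the accuracy to $\alpha=\gamma a-(1-\gamma)$ raises $\rho$ to $\gamma a+\gamma$.

The hard problems above depend on $n$. In infinite dimension, one problem suffices.

**Corollary 1.** *In the setting of Theorem 4, let $\mathcal H=\ell^2$. For every memoryless solver with the stated budget and accuracy, there is a single problem on which $\mathbb E[F(x^{n+1})-\min F]\ge n^{2-\rho}/\ln n$ for infinitely many $n$.*

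*Proof.* In coordinate $m$, place the problem used for (3.5), with moment bound $2^{-m}M$, sign $\varsigma_m$ and horizon $n_m$. Take $N=C_mn_m^\kappa$, where $C_m$ is large enough for (a) or (b) to hold with this moment bound. The constant $C_m$ does not depend on $n_m$. The right side of (3.5) is then at least $c_mn_m^{2-\rho}$ for some $c_m>0$ independent of $n_m$. Choose $n_m$ increasing, with $c_m\ln n_m\ge1$ and $2t_{n_m}^2\ge r/L$.

Add these problems, drawing the oracle's coordinates independently. By Minkowski's inequality the resulting oracle has moment bound $M$. With all other signs fixed, the proof of Theorem 2 applies to coordinate $m$. So one of the two values of $\varsigma_m$ gives the required bound at $n_m$.

For independent uniform signs, each of these events has probability at least $1/2$. By the reverse Fatou lemma, infinitely many occur with probability at least $1/2$. □

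**Remark (total work).** Take $r=L$, fix $n$, and use $\mathcal S(j,nj)$ at every step. Theorem 1 gives

$$\mathrm{Err}_n\le\frac{4LR^2}{n^2}+\frac{112M^2n^2}{L(nj)^\gamma}.$$

An error $\epsilon\le LR^2$ is therefore reached with $n=\mathcal O(\sqrt{LR^2/\epsilon})$ gradients and $\mathcal O\big(n+(MR/\epsilon)^{p/(p-1)}\big)$ subgradients. For $p=2$ these are the known orders of gradient sliding [11], here attained by the unmodified scheme (2.1).

In contrast, let $p<2$, and consider any memoryless solver with constant budget $j$ and optimal accuracy. Theorem 2 applies with $N=\mathcal O(j)$, so $\mathrm{Err}_n\le\epsilon$ forces

$$nj=\Omega\Big(\sqrt{LR^2/\epsilon}\,(MR/\epsilon)^{p/(p-1)}\Big).$$

## 4 Connection with the catalyst

As noted in [18], the catalyst iteration of [12] is (2.1) with $f\equiv0$. Theorem 1 applies to it for every $r>0$. The examples of Theorem 2 use a nonzero $f$, so the lower bound needs another construction.

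**Theorem 5.** *Let $p<2$ and $r>0$. Suppose that a memoryless solver with budget $(j_k)$ and a number $N$ satisfy condition (b) of Theorem 2. Then there is a problem with $f\equiv0$ on which*

$$\mathbb E\big[F(x^{n+1})-\min F\big]\ge\frac{MR}{2N^{\gamma/2}}\min\Big\{1,\ \frac{rRN^{\gamma/2}}{2Mt_n^2}\Big\}^\gamma.$$

*Proof.* Denote the minimum by $\eta$, and put $q=\eta^2/N$ and $\vartheta=Mq^{\gamma/2}$. Take $x^1=0$ and $g(x)=\vartheta|x-x^*|$, where $x^*=\pm R$. At $x$, the oracle returns $Mq^{-1/p}\operatorname{sign}(x-x^*)$ with probability $q$, and $0$ otherwise. We use $\operatorname{sign}0=1$.

Define $E_k$ as in Theorem 2. Again $\mathbb P(E_k^c)\le qj_k$, and $\mathbb E[d^k\mathbf 1_{E_k}]$ does not depend on $x^*$.

The exact proximal displacement $\tilde d^k$ satisfies $|\tilde d^k|\le\vartheta$. Strong convexity and (2.2) give $\mathbb E(d^k-\tilde d^k)^2\le2\varepsilon_k$. Hence

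$$\big|\mathbb E[d^k\mathbf 1_{E_k^c}]\big|\le\sqrt{2\varepsilon_kqj_k}+qj_k\vartheta\le\Big(\frac\eta4+\frac{\eta^2}2\Big)MN^{-\gamma/2}\le\frac R{2t_n^2}.$$

By Lemma 1 with $\mu=0$, $\mathbb Ex^{n+1}$ lies within $R/2$ of $\sum_kK_k\mathbb E[d^k\mathbf 1_{E_k}]$. This number does not depend on $x^*$, so one choice of $x^*$ has $|\mathbb Ex^{n+1}-x^*|\ge R/2$. By Jensen's inequality, the error is at least $\vartheta R/2$. □

For $j_k=\lceil k^a\rceil$ and optimal accuracy with $\alpha=\gamma a<4$, we can take $N=Cn^a$. The worst-case error is then

$$\Omega\big(n^{-2+(1-\gamma)(4-\alpha)/2}\big).$$

So no memoryless solver of optimal accuracy lowers the catalyst threshold below $4$ when $p<2$.

## 5 Examples

The table lists the best worst-case order among memoryless solvers with budget $\lceil k^a\rceil$ and accuracy $\mathcal O(k^{-\alpha})$. The entries follow from Theorems 1, 3 and 4; they are not simulations.

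| $p$ | $a$ | $\alpha$ | Bound in [18] | Best possible order |
|---|---|---|---|---|
| $2$ | $2$ | $2$ (optimal) | none | $n^{-1}$ |
| $2$ | $3$ | $3$ (optimal) | $n^{-1/2}$ | $n^{-2}\ln n$ |
| $2$ | $7/2$ | $7/2$ (optimal) | $n^{-3/4}$ | $n^{-2}$ |
| $4/3$ | $7/2$ | $7/4$ (optimal) | none | $n^{1/4}$ |
| $4/3$ | $7/2$ | $5/4$ | none | $n^{-1/4}$ |
| $4/3$ | $15/2$ | $15/4$ (optimal) | $n^{-7/8}$ | $n^{-7/4}$ |
| $4/3$ | $15/2$ | $13/4$ | $n^{-5/8}$ | $n^{-2}$ |

The fourth and fifth rows have the same sample budget. Every memoryless solver of optimal accuracy has unbounded worst-case error there, while a less accurate one converges on every problem.

## 6 Conclusion

For memoryless stochastic subgradient solvers, how far the thresholds of [18] can be improved depends on the tails of the noise. With finite variance, both drop by one. With a bounded moment only of order $p<2$, both are sharp for every solver of optimal accuracy, and saving samples requires solving the subproblems less accurately.

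The lower bounds concern the fixed scheme (2.1). They do not cover warm starts or solvers that reuse samples. For $p<2$ and $\rho=4$, a factor $\ln^2n$ remains between our bounds.

## References

[1] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. In *NeurIPS*, 2021.

[2] J.-F. Aujol and C. Dossal. Stability of over-relaxations for the forward-backward algorithm, application to FISTA. *SIAM J. Optim.*, 25(4), 2015.

[3] F. Bach. Duality between subgradient and conditional gradient methods. *SIAM J. Optim.*, 25(1), 2015.

[4] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2(1):183–202, 2009.

[5] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. In *ICML*, 2022.

[6] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Ann. Statist.*, 51(4), 2023.

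[7] O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146:37–75, 2014.

[8] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 44(6), 2016.

[9] A. Kulunchakov and J. Mairal. A generic acceleration framework for stochastic composite optimization. In *NeurIPS*, 2019.

[10] S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

[11] G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 159:201–235, 2016.

[12] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In *NIPS*, 2015.

[13] Y. Liu and S. Davanloo Tajbakhsh. Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound. arXiv:2408.00720.

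[14] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] A. Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance. In *ICML*, 2023.

[16] S. Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665.

[17] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *NIPS*, 2011.

[18] T. Sun, R. Barrio, H. Jiang, and L. Cheng. Convergence rates of accelerated proximal gradient algorithms under independent noise. Preprint, 2017.

[19] S. Villa, S. Salzo, L. Baldassarre, and A. Verri. Accelerated and inexact forward-backward algorithms. *SIAM J. Optim.*, 23(3):1607–1633, 2013.

[20] X. Wu, Z. Xu, and H. Zhang. Restart-free oracle-efficient methods for strongly convex composite optimization. arXiv:2602.04161.

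[21] J. Zhang et al. Why are adaptive methods good for attention models? In *NeurIPS*, 2020.
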